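# Beyond the α-Dependent Price: Optimal Rates for Nonnegative Losses under Blum–Gladyshev Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Blum–Gladyshev ($\mathsf{BG}$-0) noise and $\alpha$-symmetric generalized smoothness, Upadhyay, Fazla and Hashemi find an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-6})$ samples by normalized momentum and $\mathcal O(\varepsilon^{-(4+\alpha)})$ samples by normalized STORM. They ask whether $\varepsilon^{-4}$ is attainable. We determine how far both bounds can be improved when each sample loss is nonnegative and generalized smooth. With two or more gradients per sample, the minimax exponent is $3$ for $\alpha\le1/2$, $(2-\alpha)/(1-\alpha)$ for $1/2\le\alpha\le2/3$, and $7-2/\alpha$ for $2/3\le\alpha\le1$. With one gradient per sample, it is $\max\{4,\,10-4/\alpha\}$. Hence $\varepsilon^{-4}$ is attainable exactly when $\alpha\le2/3$, both known bounds are optimal at $\alpha=1$, and variance reduction does not improve the exponent at $\alpha=2/3$. The lower bounds hold for all randomized algorithms. We match them, without logarithmic factors, by single-sample normalized methods that remember large gradients longer than small ones.

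## 1 Introduction

We seek a point $\widehat x$ with $\mathbb E\|\nabla f(\widehat x)\|\le\varepsilon$ for the nonconvex problem
$$\min_{x\in\mathbb R^d}f(x),\qquad f(x):=\mathbb E_\xi[f(x;\xi)].\tag{1}$$

The $\mathsf{BG}$-0 model bounds the gradient variance at $x$ by $B^2\|x-x^0\|^2+G^2$. A method may have to travel a distance of order $1/\varepsilon$, so it may face noise of order $1/\varepsilon$. Fazla et al. [2] showed that this raises the optimal complexity to $\varepsilon^{-6}$ for smooth objectives and to $\varepsilon^{-4}$ under mean-square smoothness.

Upadhyay, Fazla and Hashemi [1] also let the curvature grow like the $\alpha$-th power of the gradient norm, for $\alpha\in(0,1]$. Normalized momentum ($\mathsf{NSGDM}$) then keeps the rate $\varepsilon^{-6}$, while their bound for normalized STORM ($\mathsf{NSTORM}$) becomes $\varepsilon^{-(4+\alpha)}$. They ask for either a matching lower bound or a method that restores $\varepsilon^{-4}$.

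**Why Nonnegative Losses?** The usual examples of generalized smoothness are losses that satisfy the condition one sample at a time and are nonnegative. With bounded data, cubic regression has $\alpha=1/2$, phase retrieval has $\alpha=2/3$, and the exponential loss has $\alpha=1$. The first two exponents are those of the experiments in [1]. Such a loss can have a large gradient only where it has a large value. A method that keeps $f$ bounded therefore meets large noise only through rare samples. Moreover, when $\alpha<1$, a large sample gradient changes slowly relative to its size. Neither fact is used in [1].

**Two Thresholds.** On a sublevel set of $f$, nonnegativity bounds the moment of order $2-\alpha$ of the sample gradient. We show that variance reduction needs only the moment of order $1+\alpha$, and that momentum needs only the moment of order $2\alpha$. These orders reach $2-\alpha$ at $\alpha=1/2$ and $\alpha=2/3$. Our lower bounds show that both thresholds belong to the problem itself.

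### 1.1 Contributions

We answer four questions for nonnegative, generalized smooth sample losses.

**Q1. Can the $\varepsilon^{-(4+\alpha)}$ rate be improved?**

Yes, for every $\alpha<1$. A multirate version of $\mathsf{NSTORM}$ attains $\varepsilon^{-3}$ up to $\alpha=1/2$ and at most $\varepsilon^{-4}$ up to $\alpha=2/3$. It needs no initialization batch.

**Q2. Can the $\varepsilon^{-6}$ rate be improved with one gradient per sample?**

Yes, for every $\alpha<1$. A multirate version of $\mathsf{NSGDM}$ attains $\varepsilon^{-4}$ up to $\alpha=2/3$ and $\varepsilon^{-(10-4/\alpha)}$ beyond it.

**Q3. Can any method do better?**

No. For small $\varepsilon$, our lower and upper bounds differ by a factor that depends only on $\alpha$. At $\alpha=1$ this also shows that the $\varepsilon^{-5}$ bound of [1] is optimal in the class studied there.

**Q4. When does the $\mathsf{BG}$-0 assumption matter?**

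It affects the exponents only for $\alpha>2/3$. For $\alpha\le2/3$ the same exponents hold with no variance assumption.

**Table 1.** Exponent of $1/\varepsilon$ in the sample complexity under $\mathsf{BG}$-0.

| Work | Gradients per sample | $0<\alpha\le\frac12$ | $\frac12\le\alpha\le\frac23$ | $\frac23\le\alpha\le1$ |
|---|---|---|---|---|
| $\mathsf{NSGDM}$ [1], upper bound | 1 | $6$ | $6$ | $6$ |
| **This paper**, upper and lower | 1 | $4$ | $4$ | $10-\frac4\alpha$ |
| $\mathsf{NSTORM}$ [1], upper bound | 2 | $4+\alpha$ | $4+\alpha$ | $4+\alpha$ |
| **This paper**, upper and lower | $\ge2$ | $3$ | $\frac{2-\alpha}{1-\alpha}$ | $7-\frac2\alpha$ |

**Note.** The bounds of [1] do not require nonnegative losses. Our hard instances satisfy the hypotheses of both, with constants independent of $\varepsilon$.

## 2 Related Work

**Distance-dependent noise.** The closest works are [1] and [2]. Wu [4] showed that ordinary SGD also attains $\varepsilon^{-6}$ under $\mathsf{BG}$-0. Fazla et al. [3] obtained tight rates for smooth objectives when the variance grows as a smaller power of the distance. We borrow from [2] the device of placing the hard part of an instance at the end of a long slope.

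**Nonnegative losses and heavy tails.** Bounding a gradient by the value of the loss is classical for smooth functions [11] and extends to generalized smoothness [12]. Khaled and Richtárik [10] used it to obtain $\varepsilon^{-4}$ for SGD on smooth losses that are bounded below. For $\alpha>0$ it controls only a moment of order $2-\alpha$. Substituting this order into the heavy-tailed rates of [15] and [16] would give exponents $4+\frac{\alpha}{1-\alpha}$ and $3+\frac{\alpha}{1-\alpha}$, both larger than ours. The second also requires uniformly smooth samples.

**Momentum and variance reduction.** Our methods build on normalized momentum [13] and STORM [14]. Chen et al. [5] introduced $\alpha$-symmetric smoothness and obtained $\varepsilon^{-3}$ when the variance is affine in $\|\nabla f\|^2$. Aggregated momentum [17] also keeps several buffers, but feeds each gradient to all of them. We choose the buffer according to the size of the gradient.

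**Lower-bound techniques.** We use the oracle model of Arjevani et al. [6] and the chain principle of Carmon et al. [8]. Appendix B.1 adapts the weakly biased sign vectors of Peng, Tang and Jia [7]. Appendix B.2 uses the rotation-invariance argument of [8, 9], together with isotropic noise, which Drori and Shamir [18] used against SGD. The new exponents come from embedding these chains in rare, steep, nonnegative losses.

## 3 Preliminaries

**Notation.** Norms are Euclidean. Fix $\alpha\in(0,1]$ and $L_0,L_1,\Delta>0$, and put
$$\ell(u):=L_0+L_1u^\alpha,\qquad r(u):=u/\ell(u).$$
Both functions are increasing, $\ell$ is concave, and $\ell(su)\le s^\alpha\ell(u)$ for $s\ge1$. A gradient of size $u$ needs a distance of order $r(u)$ to change by a constant factor.

The constants $C,c$ are absolute, and $C_\alpha,c_\alpha$ depend only on $\alpha$. They may change from line to line. "Small $\varepsilon$" means below a threshold that depends on $\alpha,L_0,L_1,\Delta,B,G$.

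**Problem Formulation.** In each round, a randomized *$q$-point algorithm* chooses $q$ points based on its past observations. A fresh sample $\xi$ is then drawn, and the algorithm receives the value and gradient of $f(\cdot;\xi)$ at those points. We count samples, and the dimension is unrestricted. $\mathsf{NSGDM}$ has $q=1$ and $\mathsf{NSTORM}$ has $q=2$. Throughout,
$$\nu:=4\ \text{ if } q=1,\qquad \nu:=3\ \text{ if } q\ge2.$$

**Assumption $\mathsf{BG}$-0.** For all $x$, we have $\mathbb E_\xi\nabla f(x;\xi)=\nabla f(x)$ and
$$\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f(x)\|^2\le B^2\|x-x^0\|^2+G^2,$$
where $B>0$ and $G\ge0$. If $\alpha<1$ we also allow $B=\infty$, which means that only unbiasedness is assumed.

**Assumption 1 (Nonnegative generalized smooth losses).** We have $f(x^0)\le\Delta$. Each $f(\cdot;\xi)$ is nonnegative and continuously differentiable, and for all $x,y$,
$$\|\nabla f(y;\xi)-\nabla f(x;\xi)\|\le\ell\Big(\max_{z\in[x,y]}\|\nabla f(z;\xi)\|\Big)\|y-x\|.\tag{2}$$

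Squaring (2) and averaging gives the condition $\mathbb E\mathcal L^*_{\rm sym}(\alpha)$ of [1]. Losses with an integrable infimum are covered after subtracting that infimum.

**The complexity scale.** Let $u_*$ solve $u_*r(u_*)=\Delta$, so that $u_*\asymp\sqrt{L_0\Delta}+(L_1\Delta)^{1/(2-\alpha)}$. Let $A$ be the largest number with
$$r(A)\le\Delta/\varepsilon\qquad\text{and}\qquad\ell(A)\le B^2\Delta/\varepsilon^2.\tag{3}$$
Then $A\to\infty$ as $\varepsilon\to0$. Define
$$\mathcal N_\nu(u):=\frac{u\,r(u)}{\Delta}\Big(\frac{\Delta}{\varepsilon\,r(u)}\Big)^{\nu},\qquad N_\nu:=\max_{u_*\le u\le A}\mathcal N_\nu(u).\tag{4}$$

The function $\log\mathcal N_\nu$ is convex in $\log u$, so the maximum is attained at $u_*$ or at $A$. For small $\varepsilon$ this gives
$$N_3\asymp\frac{u_*^3+L_1^2\Delta^2A^{2\alpha-1}}{\varepsilon^3},\qquad N_4\asymp\frac{u_*^4+L_1^3\Delta^3A^{3\alpha-2}}{\varepsilon^4},\tag{5}$$
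where
$$A\sim\min\Big\{\Big(\frac{L_1\Delta}{\varepsilon}\Big)^{\frac1{1-\alpha}},\ \Big(\frac{B^2\Delta}{L_1\varepsilon^2}\Big)^{\frac1\alpha}\Big\}.$$
The first entry is omitted if $\alpha=1$. For finite $B$, the first entry is the smaller one when $\alpha<2/3$, and the second when $\alpha>2/3$. This yields the exponents in Table 1.

## 4 Multirate Normalized Methods under $\mathsf{BG}$-0

Let $T$ be a power of $4$, and set $m:=\nu-2$ and $J:=(\log_2T)/m$. Define
$$\gamma:=\frac{2\Delta}{\varepsilon T},\qquad\rho_j:=2^{8-j}\gamma T,\qquad\eta_j:=\frac{2^{jm}}{T}.$$
For $0\le j\le J$, let $\chi_j$ be the piecewise linear function that equals $1$ at $\rho_j$ and $0$ at the other nodes among $\rho_{-1}>\rho_0>\dots>\rho_J$. It is constant on $[0,\rho_J]$ and on $[\rho_{-1},\infty)$. Thus $\sum_j\chi_j\le1$, with equality on $[0,\rho_0]$.

We split each sample gradient into the pieces
$$g_j(x;\xi):=\chi_j\big(r(\|\nabla f(x;\xi)\|)\big)\,\nabla f(x;\xi).$$
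Start from $v_j^{-1}=0$ and $x^{-1}=x^0$. For $k=0,\dots,T-1$, draw one sample $\xi^k$ and update
$$v_j^k=(1-\eta_j)v_j^{k-1}+Y_j^k,\qquad v^k=\sum_{j=0}^Jv_j^k,\qquad x^{k+1}=x^k-\gamma\frac{v^k}{\|v^k\|},\tag{6}$$
with $0/\|0\|:=0$. The two methods differ in $Y_j^k$:
$$\begin{aligned}\mathsf{MR\text{-}NSGDM}\ (\nu=4):&\quad Y_j^k=\eta_j\,g_j(x^k;\xi^k),\\ \mathsf{MR\text{-}NSTORM}\ (\nu=3):&\quad Y_j^k=\eta_j\,g_j(x^k;\xi^k)+(1-\eta_j)\big(g_j(x^k;\xi^k)-g_j(x^{k-1};\xi^k)\big).\end{aligned}$$
The output $\widehat x$ is uniform on $\{x^0,\dots,x^{T-1}\}$.

**Theorem 1 (Upper bounds).** *Let Assumptions $\mathsf{BG}$-0 and 1 hold, and let $\varepsilon$ be small. If $T\ge C_\alpha N_\nu$, then $\mathbb E\|\nabla f(\widehat x)\|\le\varepsilon$. For finite $B$, the sample complexities of $\mathsf{MR\text{-}NSTORM}$ and $\mathsf{MR\text{-}NSGDM}$ are, respectively:*

*(i) $\mathcal O(\varepsilon^{-3})$ and $\mathcal O(\varepsilon^{-4})$ for $0<\alpha\le1/2$;*

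*(ii) $\mathcal O(\varepsilon^{-(2-\alpha)/(1-\alpha)})$ and $\mathcal O(\varepsilon^{-4})$ for $1/2\le\alpha\le2/3$;*

*(iii) $\mathcal O(\varepsilon^{-(7-2/\alpha)})$ and $\mathcal O(\varepsilon^{-(10-4/\alpha)})$ for $2/3\le\alpha\le1$.*

**Discussion on Theorem 1.** The proof is in Appendix A.

• *Source of the gain.* Write $U$ for the norm of a sample gradient. With a single forgetting rate, the STORM bound involves $(\mathbb EU^2)^{1/2}(\mathbb E\ell(U)^2)^{1/2}$. Separate rates replace this product by $\mathbb E[U\ell(U)]$. For momentum, the corresponding quantity is $\mathbb E\ell(U)^2$.

• *No initialization batch.* Starting every buffer at zero costs at most a constant times $\mathbb E[U\,r(U)]$ in function value. Nonnegativity bounds this expectation by $4f(x^0)$.

• *Noise beyond $\mathsf{BG}$-0.* Parts (i) and (ii) also hold with $B=\infty$. They therefore cover phase retrieval with randomly sampled measurements, whose variance generally grows like $\|x\|^6$.

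• *Cost.* The methods store $\mathcal O(\log T)$ vectors and use $\alpha,L_0,L_1,\Delta$. The constant $B$ enters only through the required horizon.

## 5 Lower Bounds under $\mathsf{BG}$-0

**Theorem 2 (Lower bounds).** *Let $\varepsilon$ be small and $q\ge1$. For every randomized $q$-point algorithm that draws at most $c_\alpha N_\nu$ samples, there is an instance on which $\mathbb E\|\nabla f(\widehat x)\|\ge2\varepsilon$. The instance satisfies Assumption 1 and Assumption $\mathsf{BG}$-0 with $G=0$, and its objective $f$ is $\ell(u_*)$-smooth. Consequently, all six rates in Theorem 1 are optimal.*

**Discussion on Theorem 2.** The proof is in Appendix B.

• *Meaning of (4).* A loss with gradient size $u$ has value at least of order $u\,r(u)$. Such losses can therefore occur with probability at most about $p=\Delta/(u\,r(u))$. Within them, a population gradient of size $\varepsilon$ is a signal of relative strength $1/K$, where $K=pu/\varepsilon$. We show that $K^\nu$ of these samples are needed, which takes $K^\nu/p=\mathcal N_\nu(u)$ draws. The two constraints in (3) say that $K\ge1$ and that $\mathsf{BG}$-0 permits the variance $pu^2$.

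• *The benefit of variance reduction is not monotone.* The one-point and two-point exponents differ by $1$ for $\alpha\le1/2$, by $0$ at $\alpha=2/3$, and by $1$ again at $\alpha=1$. At $\alpha=2/3$, a hardest instance has $K$ of constant order. Its cost is the wait for a few informative samples, which extra evaluations cannot shorten.

• *Removing $\mathsf{BG}$-0.* For $2/3<\alpha<1$ and $B=\infty$, formula (5) gives the strictly larger exponent $(2-\alpha)/(1-\alpha)$ for every $q$.

## 6 Conclusion

For nonnegative generalized smooth losses under $\mathsf{BG}$-0 noise, the minimax complexity is $\Theta(N_4)$ with one gradient per sample and $\Theta(N_3)$ with more. On this class, both rates of [1] improve by a power of $\varepsilon$ for every $\alpha<1$, and neither improves at $\alpha=1$.

Two settings lie outside our theorems. For $\alpha<1$, they do not determine the complexity of the larger class $\mathbb E\mathcal L^*_{\rm sym}(\alpha)$, which allows losses that are unbounded below. The lower bounds also use the standard model in which a sample cannot be revisited in later rounds. It would be interesting to know whether storing rare samples changes the exponents above $\alpha=2/3$.

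## References

[1] A. Upadhyay, A. Fazla, A. Hashemi. Beyond bounded variance: Variance-reduced normalized methods for nonconvex optimization under Blum–Gladyshev noise. arXiv:2605.15314, 2026.

[2] A. Fazla, E. C. Kaya, A. Upadhyay, A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.

[3] A. Fazla, A. Upadhyay, E. C. Kaya, M. B. Sahin, A. Hashemi. Why does adaptive batching help LLM pretraining? A perspective from unbounded variance. arXiv:2610.02355, 2026.

[4] W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499, 2026.

[5] Z. Chen, Y. Zhou, Y. Liang, Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. ICML, 2023.

[6] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

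[7] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[8] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[9] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[10] A. Khaled, P. Richtárik. Better theory for SGD in the nonconvex world. TMLR, 2023.

[11] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

[12] H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. NeurIPS, 2023.

[13] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[14] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

[15] J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, S. Sra. Why are adaptive methods good for attention models? NeurIPS, 2020.

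[16] Z. Liu, J. Zhang, Z. Zhou. Breaking the lower bound with (little) structure: Acceleration in non-convex stochastic optimization with heavy-tailed noise. COLT, 2023.

[17] J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: Stability through passive damping. ICLR, 2019.

[18] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[19] G. Wang. Sharp inequalities for the conditional square function of a martingale. Annals of Probability, 1991.

## Appendix A. Proofs for the Multirate Methods

At a point $x$, write $U:=\|\nabla f(x;\xi)\|$ and $\kappa(x):=\max\{1,f(x)/\Delta\}$. Since $T\ge N_\nu\ge(u_*/\varepsilon)^\nu$, the stepsize $\gamma$ tends to zero with $\varepsilon$. For small $\varepsilon$ we therefore have
$$L_1\gamma^\alpha\le L_0^{1-\alpha}/2,\qquad\varepsilon\le u_*\le A,\qquad G\le B\Delta/\varepsilon.\tag{7}$$

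### A.1 Auxiliary inequalities

**Lemma 1 (Single losses).**

*(a) If $\|y-x\|\le\gamma$, then*
$$\|\nabla f(y;\xi)-\nabla f(x;\xi)\|\le2\ell(U)\|y-x\|,\qquad\big|r(\|\nabla f(y;\xi)\|)-r(U)\big|\le2\gamma.$$

*(b) We have $U\,r(U)\le4f(x;\xi)$. Hence*
$$\mathbb E_\xi[U\,r(U)]\le4f(x),\qquad\mathbb E_\xi U\le5u_*\kappa(x),\qquad\mathbb E_\xi\ell(U)\le5\ell(u_*)\kappa(x).$$

*Proof.* Let $M$ be the largest sample gradient norm on $[x,y]$. By (2), $M\le U+\ell(M)\|y-x\|$.

(a) Subadditivity of $u^\alpha$, the bound $\ell(M)\ge L_0$ and (7) give
$$\ell(M)\le\ell(U)+L_1\gamma^\alpha\ell(M)^\alpha\le\ell(U)+\ell(M)/2.$$
This proves the first inequality. The second follows from $|r(u')-r(u)|\le|u'-u|/\ell(\max\{u,u'\})$.

(b) Assume $U>0$, and let $y$ lie at distance $r(U)/2$ from $x$ in the direction $-\nabla f(x;\xi)$. Since $\ell(M)\le(M/U)\ell(U)$, we get $M\le U+M/2$, and so $\ell(M)\le2\ell(U)$. Therefore
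$$0\le f(y;\xi)\le f(x;\xi)-\frac{U\,r(U)}2+\ell(U)\frac{r(U)^2}4=f(x;\xi)-\frac{U\,r(U)}4.$$
The bound on $\mathbb E_\xi U$ follows from $U\le u_*+U\,r(U)/r(u_*)$ and $r(u_*)=\Delta/u_*$. The last bound follows from the concavity of $\ell$. ∎

Define the nondecreasing function $\phi(u):=(\Delta/\varepsilon)^mu^{2-m}\ell(u)^m$. For $u>0$,
$$\phi(u)=u^2\Big(\frac{\Delta}{\varepsilon r(u)}\Big)^m=\varepsilon^2\mathcal N_\nu(u)\,\frac{u\,r(u)}\Delta.\tag{8}$$

**Lemma 2 (Moment bound).** *If $\|x-x^0\|\le2\Delta/\varepsilon$, then*
$$\mathbb E_\xi\big[\phi(U)\,\mathbf 1\{r(U)\le4\rho_0\}\big]\le C_\alpha\,\varepsilon^2N_\nu\,\kappa(x)^2.$$

*Proof.* The range $U\le u_*$ contributes at most $\phi(u_*)\le\varepsilon^2N_\nu$. By (8) and Lemma 1(b), the range $u_*\le U\le A$ contributes at most $4\varepsilon^2N_\nu\kappa(x)$. For $U>A$, we use that one constraint in (3) holds with equality.

Suppose first that $r(A)=\Delta/\varepsilon$. For small $\varepsilon$ this forces $\alpha<1$, because $r<1/L_1$ when $\alpha=1$. If $r(U)\le4\rho_0=2048\,r(A)$, then
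$$\frac{\mathcal N_\nu(U)}{\mathcal N_\nu(A)}\le\frac UA\le\Big(\frac{r(U)}{r(A)}\Big)^{1/(1-\alpha)}\le C_\alpha.$$
So (8) and Lemma 1(b) apply again.

Suppose instead that $\ell(A)=B^2\Delta/\varepsilon^2$. Assumption $\mathsf{BG}$-0, Lemma 1(b), (7) and $u_*^2=\Delta\ell(u_*)$ give
$$\mathbb E_\xi U^2\le25u_*^2\kappa(x)^2+5B^2\Delta^2/\varepsilon^2\le30\,\Delta\ell(A)\,\kappa(x)^2.$$
For $U>A$ we have $\phi(U)\le U^2(\Delta/(\varepsilon r(A)))^m$. The identity $\Delta\ell(A)(\Delta/(\varepsilon r(A)))^m=\varepsilon^2\mathcal N_\nu(A)$ finishes the proof. ∎

The next inequality is known [19]. We include its short proof.

**Lemma 3 (Martingale bound).** *Let $M_n=\sum_{i\le n}d_i$ be a square-integrable vector martingale, and let $V=\sum_{i\le n}\mathbb E[\|d_i\|^2\mid\mathcal F_{i-1}]$. Then $\mathbb E\|M_n\|\le\sqrt2\,\mathbb E\sqrt V$.*

*Proof.* Fix $s_0>0$ and let $s_k^2=s_0^2+\sum_{i\le k}\mathbb E[\|d_i\|^2\mid\mathcal F_{i-1}]$. Since $s_k$ is predictable and nondecreasing,
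$$\mathbb E\frac{\|M_k\|^2}{s_k}=\mathbb E\frac{\|M_{k-1}\|^2+s_k^2-s_{k-1}^2}{s_k}\le\mathbb E\frac{\|M_{k-1}\|^2}{s_{k-1}}+2\,\mathbb E[s_k-s_{k-1}].$$
Cauchy–Schwarz gives $(\mathbb E\|M_n\|)^2\le\mathbb E[\|M_n\|^2/s_n]\,\mathbb Es_n\le2(\mathbb Es_n)^2$. Now let $s_0\to0$. ∎

### A.2 Proof of Theorem 1

All iterates lie within distance $\gamma T=2\Delta/\varepsilon$ of $x^0$. Hence
$$W:=\max\{\Delta,f(x^0),\dots,f(x^T)\}$$
is bounded by a deterministic constant, and $\kappa(x^k)\le W/\Delta$. We will use
$$\eta_j=\frac{(\rho_0/\rho_j)^m}T,\qquad\eta_J=1,\qquad\rho_0=256\gamma T,\qquad\rho_j\ge256\gamma.$$
Write $U_k:=\|\nabla f(x^k;\xi)\|$, where $\mathbb E_\xi$ averages over $\xi$ with $x^k$ fixed.

**Step 1: descent.** For all vectors $a,v$ we have $\langle a,v/\|v\|\rangle\ge\|a\|-2\|v-a\|$ [1, Lemma 2]. Lemma 1(a), averaged over $\xi$, then gives
$$f(x^{k+1})\le f(x^k)-\gamma\|\nabla f(x^k)\|+2\gamma\|v^k-\nabla f(x^k)\|+\gamma^2\,\mathbb E_\xi\ell(U_k).$$
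Let $Z$ be the sum over $k<T$ of the last two terms. Since $f\ge0$,
$$W\le\Delta+Z,\qquad\gamma\sum_{k<T}\|\nabla f(x^k)\|\le\Delta+Z.\tag{9}$$
By Lemma 1(b), the curvature terms in $Z$ total at most
$$\frac{5T\gamma^2\ell(u_*)W}\Delta=\frac{20(u_*/\varepsilon)^2W}T\le\frac{20N_\nu W}T.\tag{10}$$

**Step 2: regularity of the pieces.** For $j<J$, let $\mathbf 1_j(U)$ indicate that $r(U)\in[\rho_j/4,4\rho_j]$. Let $\mathbf 1_J(U)$ indicate that $r(U)\le4\rho_J$. At most five of these indicators are nonzero.

For $j<J$, the function $\chi_j$ is $(2/\rho_j)$-Lipschitz and supported on $[\rho_j/2,2\rho_j]$. Lemma 1(a) and $\ell(U)=U/r(U)$ give
$$\|g_j(x^k;\xi)-g_j(x^{k-1};\xi)\|\le\Big(2\gamma\ell(U_k)+\frac{4\gamma}{\rho_j}U_k\Big)\mathbf 1_j(U_k)\le\frac{12\gamma}{\rho_j}U_k\mathbf 1_j(U_k).\tag{11}$$
When $m=1$ we have $\gamma/\rho_j=\eta_j/256$. So for both methods and all $j\le J$, with $\xi=\xi^k$,
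$$\|Y_j^k\|\le2\eta_jU_k\mathbf 1_j(U_k).\tag{12}$$

**Step 3: bias.** Let $\bar g_j:=\mathbb E_\xi g_j(\cdot;\xi)$, and let $\mathbb E_s$ average over $\xi^s$ given the past. Unrolling (6) writes $v^k-\nabla f(x^k)$ as the noise term
$$M^k:=\sum_{s\le k}\sum_j(1-\eta_j)^{k-s}\big(Y_j^s-\mathbb E_sY_j^s\big)$$
plus three bias terms. For each bias term we bound $\gamma$ times the sum of its norms over $k<T$.

*Truncation.* The term $\sum_j\bar g_j(x^k)-\nabla f(x^k)$ has norm at most $\mathbb E_\xi[U_k\mathbf 1\{r(U_k)>\rho_0\}]\le4W/\rho_0$. Its total is at most $4W/256$.

*Initialization.* This term is $-\sum_{j<J}(1-\eta_j)^{k+1}\bar g_j(x^0)$. We have $\gamma/\eta_j\le\rho_j/256$, and $\rho_j\le2r(U_0)$ whenever $\chi_j(r(U_0))\ne0$. Its total is at most $2\,\mathbb E_\xi[U_0r(U_0)]/256\le8W/256$.

*Lag.* This term occurs only for $\mathsf{MR\text{-}NSGDM}$, where $m=2$. It equals
$$\sum_{s\le k}\sum_{j<J}(1-\eta_j)^{k-s+1}\big(\bar g_j(x^{s-1})-\bar g_j(x^s)\big).$$
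Here $\gamma^2/(\eta_j\rho_j)=\rho_j/(256^2T)$. By (11), its total is at most
$$\frac{12}{256^2T}\sum_{s<T}\sum_{j<J}\rho_j\,\mathbb E_\xi[U_s\mathbf 1_j(U_s)]\le\frac{240}{256^2T}\sum_{s<T}\mathbb E_\xi[U_sr(U_s)]\le\frac{960\,W}{256^2}.$$

Twice the sum of these three bounds is at most $W/8$.

**Step 4: noise.** For fixed $k$, the vector $M^k$ is a sum of martingale differences indexed by $s$. Let $V_k$ be the sum of their conditional second moments. By (12) and the fivefold overlap,
$$V_k\le20\sum_{s\le k}\sum_j(1-\eta_j)^{2(k-s)}\eta_j^2\,\mathbb E_\xi[U_s^2\mathbf 1_j(U_s)].$$
If $\mathbf 1_j(U)=1$, then $r(U)\le4\rho_j\le4\rho_0$, so (8) gives $\eta_jU^2\le C\phi(U)/T$. Summing over $k$ and applying Lemma 2,
$$\sum_{k<T}V_k\le20\sum_{s<T}\sum_j\eta_j\,\mathbb E_\xi[U_s^2\mathbf 1_j(U_s)]\le C_\alpha\varepsilon^2N_\nu W^2/\Delta^2.$$
Lemma 3 and Cauchy–Schwarz now yield
$$\gamma\sum_{k<T}\mathbb E\|M^k\|\le\sqrt2\,\gamma\,\mathbb E\Big(T\sum_{k<T}V_k\Big)^{1/2}\le C_\alpha\sqrt{N_\nu/T}\;\mathbb EW.$$

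**Step 5: stationarity.** Take $T\ge C_\alpha N_\nu$ with $C_\alpha$ large. Then (10) and Steps 3 and 4 give $\mathbb EZ\le\mathbb EW/2$. By (9), $\mathbb EW\le2\Delta$ and $\mathbb EZ\le\Delta$. Hence $\mathbb E\|\nabla f(\widehat x)\|\le2\Delta/(\gamma T)=\varepsilon$. The rates (i)–(iii) follow from (5). ∎

## Appendix B. Proofs for the Lower Bounds

We first build hard problems whose samples have uniformly bounded values and derivatives. We then embed them in rare losses.

**Lemma 4 (Bounded hard family).** *There is an absolute $c_0>0$ with the following property. For all integers $K,q\ge1$, there are a Euclidean space, a fixed function $Q$ on it, and a randomly chosen stochastic problem $\bar h=\mathbb E_\omega h_\omega$ such that:*

*(a) $0\le h_\omega\le1$, $\|\nabla h_\omega\|\le1$, $Q\ge0$ and $Q(0)=0$, and both $\nabla h_\omega$ and $\nabla Q$ are $1$-Lipschitz;*

*(b) every $q$-point algorithm that draws at most $K^\nu$ samples returns, with probability at least $3/4$, a point $\widehat y$ with $\|\nabla(\bar h+Q/K)(\widehat y)\|\ge c_0/K$.*

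The probability includes the choice of the problem. In the proof we may fix the algorithm's random seed and assume that it uses exactly $K^\nu$ rounds.

### B.1 Proof of Lemma 4 for $q\ge2$

**Construction.** Let $y=(y_1,\dots,y_K)$ with $y_k\in\mathbb R^d$, and let $\delta:=1/(8K)$. The problem is determined by independent uniform vectors $\theta_k\in\{\pm1\}^d$. A sample $\omega$ consists of independent signs $\omega_{k,i}$ with means $\delta\theta_{k,i}$. Put
$$z_k:=\frac1d\sum_i\theta_{k,i}\tanh(\sqrt d\,y_{k,i}),\qquad\tilde z_k:=\frac1d\sum_i\omega_{k,i}\tanh(\sqrt d\,y_{k,i}).$$
Their values, gradients and Hessians have norm at most $1$, and $\mathbb E_\omega\tilde z_k=\delta z_k$.

Let $\Gamma(z):=\sin^2(2\pi(z-\frac14))$ on $[\frac14,\frac12]$, extended by $0$ on the left and $1$ on the right. Then $\Gamma'=4\pi\sqrt{\Gamma(1-\Gamma)}$ everywhere, and $\Gamma'$ is Lipschitz. Write
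$$\Gamma_k:=\Gamma(z_k),\qquad P_k:=\prod_{i\le k}\Gamma_i,\qquad w_k:=P_{k-1}(1-\Gamma_k),$$
with $\Gamma_{K+1}=z_{K+1}=\tilde z_{K+1}=0$. For independent coins with success probabilities $\Gamma_k$, the number $w_k$ is the probability that the first failure is at $k$. Define
$$H_\omega:=\sum_{k=1}^{K+1}w_k(3\delta k+\tilde z_k),\qquad H:=\sum_{k=1}^{K+1}w_k(3k+z_k),\qquad Q_0:=\frac1{2d}\sum_{k,i}\big(\sqrt d\,|y_{k,i}|-1\big)_+^2.$$
Then $\mathbb E_\omega H_\omega=\delta H$, and $Q_0$ is $1$-smooth.

**Step 1: regularity.** Each number $3\delta k+\tilde z_k$ lies in $[-1,2]$, so $H_\omega$ does too. View $H_\omega$ as a function of $(z,\tilde z)$. Then $\partial_{\tilde z_k}H_\omega=w_k$ and
$$\partial_{z_k}H_\omega=\Gamma'(z_k)P_{k-1}(R_k-3\delta k-\tilde z_k),$$
where $R_k$ is a convex combination of the later numbers $3\delta l+\tilde z_l$ and depends only on indices $l>k$. Both derivatives are at most $C\sqrt{w_k}$ in absolute value.

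For $i<k$, let $w_{ik}:=(1-\Gamma_i)(1-\Gamma_k)\prod_{l<k,\,l\ne i}\Gamma_l$. This is the probability that the first two failures are at $i$ and $k$. Since $\Gamma'\le4\pi\sqrt{1-\Gamma}$, every second derivative that mixes the indices $i$ and $k$ is at most $C\sqrt{w_{ik}}$ in absolute value. Second derivatives within one index are bounded by $C$ almost everywhere.

We have $\sum w_k\le1$ and $\sum w_{ik}\le1$. So the gradient is bounded, and the Hessian is a bounded block-diagonal matrix plus a matrix of bounded Frobenius norm. These bounds persist as functions of $y$, because $(z_k,\tilde z_k)$ depends only on $y_k$. Thus (a) holds for
$$h_\omega:=(2-H_\omega)/C_0,\qquad Q:=Q_0/(8C_0),$$
with an absolute constant $C_0$. Moreover, $\nabla(\bar h+Q/K)=\nabla(Q_0-H)/(8C_0K)$.

**Step 2: the gradient is large when $z_K\le1/4$.** For $l>k$ we have $3l+z_l\ge3k+z_k+1$. Therefore
$$\partial_{z_k}H\ge P_{k-1}\big(1-\Gamma_k+\Gamma'(z_k)\big)\ge P_{k-1}\sqrt{1-\Gamma_k}=:b_k\in[0,1].$$
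For a coordinate $(k,i)$, put $v:=\theta_{k,i}\sqrt d\,y_{k,i}$. Then
$$\sqrt d\,\theta_{k,i}\,\partial_{y_{k,i}}(Q_0-H)=\operatorname{sign}(v)(|v|-1)_+-\operatorname{sech}^2(v)\,\partial_{z_k}H.$$
If $v\le1$, both terms are nonpositive and their sum is at most $-b_k/15$. Indeed, $\operatorname{sech}^2v\ge1/15$ on $[-2,1]$, and the first term is at most $-1$ for $v\le-2$.

If $b_k>0$, then $z_k<1/2$. Since $\tanh1>3/4$, at least $d/7$ coordinates of block $k$ then have $v\le1$. Finally, $z_K\le1/4$ gives $P_K=0$, so
$$\|\nabla(Q_0-H)\|^2\ge\frac1{1575}\sum_{k\le K}b_k^2\ge\frac1{3150}\sum_{k\le K}(P_{k-1}^2-P_k^2)=\frac1{3150}.$$

**Step 3: information.** Split the $K^3$ rounds into $K$ phases of $K^2$ rounds. Consider a modified oracle that replaces $\Gamma_k$ by $0$ during phase $k$. Its answers in that phase depend only on $\theta_1,\dots,\theta_{k-1}$ and on blocks $1,\dots,k$ of the sample. They agree with the true answers at points where $z_k\le1/4$.

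In the modified run, a query in phase $k$ depends on $\theta_k$ only through $K^2$ samples of block $k$. The same holds for the output, with $k=K$. If those samples were uniform signs, Hoeffding's inequality would give $\Pr(z_k>1/4)\le e^{-d/32}$. The likelihood ratio of their true law to the uniform law has second moment $(1+\delta^2)^{K^2d}\le e^{d/64}$ under the uniform law. By Cauchy–Schwarz, $\Pr(z_k>1/4)\le e^{-d/128}$.

Choose $d$ with $(qK^3+1)e^{-d/128}\le1/4$. With probability at least $3/4$, the true and modified runs coincide and the output has $z_K\le1/4$. Step 2 proves (b). ∎

### B.2 Proof of Lemma 4 for $q=1$

**Construction.** Let $n:=K^2+1$, $\eta:=1/100$, $\delta:=\eta/(4\sqrt n)$ and $\varrho:=20K$. The problem is determined by uniformly random orthonormal vectors $e_1,\dots,e_n\in\mathbb R^d$. A sample $\omega$ is a uniform unit vector. Put
$$z_k:=\langle e_k,y\rangle,\qquad y^{(0)}:=y,\qquad y^{(k)}:=y-\sum_{j<k}z_je_j-e_k\quad(k\ge1).$$

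Fix a smooth nonincreasing $\psi$ with $\psi=1$ on $(-\infty,1]$, $\psi=0$ on $[2,\infty)$ and $|\psi'|\le2$. Define $V$ and $\Theta$ by $V(0)=\Theta(0)=0$ and
$$V'(z)=\min\{1,2(z-\delta)_+\},\qquad\Theta'(s)=s\,\psi\big(s/(2\varrho)\big).$$
Set
$$H(y):=\sum_{k=1}^nV(z_k)+\eta\sum_{k=0}^{n-1}\psi(8\|y^{(k)}\|)\,z_{k+1},$$
$$F_\omega(y):=\Theta(\|y\|)+\psi(\|y\|/\varrho)\big(2K\langle\omega,y\rangle-H(y)\big),\qquad Q_0(y):=\frac{(\|y\|-\varrho)_+^2}{2K}.$$
We call $\psi(8\|y^{(k)}\|)z_{k+1}$ *link $k$*.

**Step 1: regularity.** On the support of link $k$ we have $\|y^{(k)}\|\le1/4$. There $|z_j|\le1/4$ for $j>k$, and $z_k\ge3/4$ if $k\ge1$. So the links have disjoint supports. Each has gradient norm at most $5$ and a bounded Hessian.

It follows that $\|\nabla H\|\le\sqrt n+5\eta\le2K$, that $|H(y)|\le2K\|y\|$, and that $\nabla H$ is $C$-Lipschitz. Hence $|F_\omega|\le CK^2$, $\|\nabla F_\omega\|\le CK$, and $\nabla F_\omega$ is $C$-Lipschitz. Thus (a) holds for
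$$h_\omega(y):=\frac12+\frac{F_\omega(Ky)}{C_0K^2},\qquad Q(y):=\frac{Q_0(Ky)}{C_0K}.$$
With $F:=\mathbb E_\omega F_\omega+Q_0$, we have $\nabla(\bar h+Q/K)(y)=\nabla F(Ky)/(C_0K)$. We work with $F_\omega$ from now on.

**Step 2: $\|\nabla F(y)\|\ge\eta/2$ if $\|y\|\ge\varrho$ or $z_n\le1/2$.** The gradient of $\psi(\|y\|/\varrho)H(y)$ has norm at most $10K$. So the radial derivative of $F$ is at least $10K$ when $\varrho\le\|y\|\le2\varrho$. It is at least $\varrho/K=20$ when $\|y\|\ge2\varrho$.

For $\|y\|<\varrho$ we have $F=\frac12\|y\|^2-H$. Suppose that $z_n\le1/2$ and $\|\nabla F(y)\|<\eta/2$. Then $g:=y-\sum_jV'(z_j)e_j$ has norm at most $5.5\eta$. The definition of $V$ gives
$$|z-V'(z)|\ge|z|-2\delta\quad(z\le\tfrac12),\qquad|z-V'(z)|\ge|z-1|-2\delta\quad(z>\tfrac12).$$
Let $k<n$ be the largest index with $z_k>1/2$, or $k=0$ if there is none. Comparing coordinates gives
$$\|y^{(k)}\|\le\|g\|+2\delta\sqrt n\le6\eta<1/8.$$
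Near $y$, link $k$ therefore equals $z_{k+1}$ and all other links vanish. Since $z-V'(z)\le\delta$ for $z\le1/2$,
$$\langle\nabla F(y),e_{k+1}\rangle\le\delta-\eta<-\eta/2,$$
which is a contradiction.

**Step 3: new directions are nearly orthogonal to the hidden ones.** Let $N:=K^4$ and $\mathcal U:=(e_1,\dots,e_n,\omega_1,\dots,\omega_N)$. Let $E_s$ be the span of the first $s$ queries and returned gradients. We claim that, given the first $s$ answers, the law of $\mathcal U$ is invariant under orthogonal maps that fix $E_s$ pointwise.

This is clear for $s=0$. Assume it for $s$, and let $y$ be the next query. Draw $O$ independently from the Haar measure on the group that fixes $E_s$ and $y$. Then $O\mathcal U$ has the same conditional law as $\mathcal U$. If $\mathcal U$ produces the value and gradient $(v,g)$, then $O\mathcal U$ produces $(v,Og)$. Given $\mathcal U$ and $Og=g'$, the law of $O$ is invariant under left multiplication by the stabilizer of $g'$. This proves the claim for $s+1$.

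Treat the output as query $N+1$. Let $a_s$ be the normalized component of query $s$ orthogonal to $E_{s-1}$, omitted if that component is zero. The $a_s$ are orthonormal. By the claim, $\mathbb E\langle a_s,v\rangle^2\le1/(d-2N)$ for each vector $v$ in $\mathcal U$. Distinct vectors of $\mathcal U$ have mean squared inner product at most $1/d$.

So for large $d$, with probability at least $3/4$, the Gram matrix of all the vectors $a_s,e_k,\omega_s$ is within $\delta/(4\varrho)$ of the identity in operator norm. We assume this event.

**Step 4: each link takes $K^2$ rounds.** Split the rounds into $n-1$ phases of $K^2$ rounds. We show by induction that, during phase $k$, all queries and gradients so far lie in the span of:

- the vectors $a_s$ and $e_1,\dots,e_{k-1}$;
- the samples $\omega_s$ of earlier phases;
- one vector $\omega_s-\beta_se_k$, with $0\le\beta_s\le1/K$, for each completed round $s$ of phase $k$.

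The span only grows when a new phase begins, and the next query $y$ lies in it by the definition of $a_s$. If $\|y\|\ge2\varrho$, the returned gradient is a multiple of $y$.

Otherwise, expand $y$ in the vectors $a_s,e_j,\omega_s$. The coefficient vector has norm at most $4\varrho$. For $j>k$ the coefficient of $e_j$ is zero, so the Gram bound gives $|z_j|\le\delta$. Hence $V'(z_j)=0$, and link $j$ vanishes near $y$.

Let $c$ be the coefficient of $e_k$. By Cauchy–Schwarz and $\sum\beta_s^2\le1$, the coefficients of the $\omega_s$ have norm at least $|c|$. Therefore
$$\|y^{(k)}\|^2\ge\tfrac12\big((c-1)^2+c^2\big)\ge\tfrac14,$$
and link $k$ also vanishes near $y$.

It follows that $\nabla H(y)\in\operatorname{span}(y,e_1,\dots,e_{k-1})+be_k$ for some $b\in[0,1+\eta]$. So $\nabla F_\omega(y)$ lies in the span of $y$, $e_1,\dots,e_{k-1}$ and $\omega-\frac b{2K}e_k$. This completes the induction.

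The output has zero coefficient on $e_n$. It therefore has norm at least $2\varrho$ or satisfies $|z_n|\le\delta$. Step 2 proves (b). ∎

### B.3 Proof of Theorem 2

**Step 1: parameters.** For $u\ge u_*$, define
$$\lambda:=8r(u),\qquad D:=8\int_0^u\frac{dv}{\ell(v)},\qquad R:=\frac\Delta{16\varepsilon},\qquad p:=\frac\Delta{8u\lambda}\le\frac1{64},\qquad K:=\Big\lfloor\frac{c_0pu}{4\varepsilon}\Big\rfloor.$$
Call $u$ *admissible* if
$$D+\lambda\le R/2,\qquad K\ge1,\qquad\ell(u)\le\frac{B^2\Delta}{48\varepsilon^2}.\tag{13}$$

For small $\varepsilon$, the value $u_*$ is admissible. So is $\vartheta A$, for a sufficiently small $\vartheta\in(0,1)$ that depends only on $\alpha$:

- The last condition follows from $\ell(\vartheta A)\le L_0+\vartheta^\alpha\ell(A)$.
- If $\alpha<1$, the first two follow from $D\le8r(u)/(1-\alpha)$, $pu=\Delta/(64r(u))$ and $r(\vartheta A)\le\vartheta^{1-\alpha}\Delta/\varepsilon$.
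- If $\alpha=1$, they follow from $r\le1/L_1$ and $D=\mathcal O(\log(1/\varepsilon))$.

Also $\mathcal N_\nu(\vartheta A)\ge\vartheta\,\mathcal N_\nu(A)$. Since the maximum in (4) is attained at an endpoint, it suffices to prove the lower bound $c\,\mathcal N_\nu(u)$ for every admissible $u$.

**Step 2: the losses.** Let $\varphi$ be the continuous function that equals $0$ on $(-\infty,-D]$, solves $\varphi'=\ell(\varphi)/8$ on $(-D,0)$, and equals $u$ on $[0,\infty)$. Put
$$\Phi(t):=\int_{-\infty}^t\varphi(s)\,ds,\qquad\Psi(t):=\int_t^\infty\varphi(\lambda-|s|)\,ds,\qquad\tau(t):=4\varepsilon\int_t^\infty\min\{1,(1-s/R)_+\}\,ds.$$
We have $\Phi(0)=8\int_0^ur(v)\,dv\le u\lambda$, and hence $\Psi\le2\Phi(\lambda)\le4u\lambda$.

Take $h_\omega$ and $Q$ from Lemma 4. The variable is $x=(t,y)$, and $x^0:=(-R,0)$. All samples share the term
$$f_0(x):=\tau(t)+\frac{pu\lambda}KQ(y/\lambda).$$
The sample loss is
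$$f(x;\xi):=f_0(x)+\begin{cases}\Phi\big(t+\lambda h_\omega(y/\lambda)\big)&\text{with probability }p\ \text{ (a rare sample)},\\[2pt]\frac p{1-p}\,\Psi(t)&\text{otherwise.}\end{cases}$$
The slope of a rare loss in $t$ permits its large curvature in $y$. The term $\Psi$ cancels the barrier that this slope would create in $f$.

**Step 3: Assumption 1.** All losses are nonnegative. By (13), the $\Phi$ term vanishes at $x^0$, so
$$f(x^0)\le6\varepsilon R+4pu\lambda=7\Delta/8.$$
The two parts of $f_0$ act on different variables, and their curvatures are at most $4\varepsilon/R$ and $pu/(K\lambda)\le\varepsilon/(c_0r(u_*))$. So for small $\varepsilon$, the function $f_0$ is $(L_0/4)$-smooth. For small $\varepsilon$ we also have $L_1(4\varepsilon)^\alpha\le L_0$.

We now show that the local Lipschitz constant of $\nabla f(\cdot;\xi)$ at each $x$ is at most $\ell(\|\nabla f(x;\xi)\|)$. Integrating along segments then gives (2).

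For a rare sample, evaluate $\varphi$ at $t+\lambda h_\omega(y/\lambda)$. The $\Phi$ term has gradient $\varphi\cdot(1,\nabla h_\omega)$. Since $r(\varphi)\le r(u)$, its local Lipschitz constant is at most
$$2\cdot\frac{\ell(\varphi)}8+\frac\varphi\lambda\le\frac38\,\ell(\varphi).$$
We have $\varphi\le|\partial_tf(x;\xi)|+4\varepsilon$, and so $\ell(\varphi)\le2\ell(\|\nabla f(x;\xi)\|)$. Adding $L_0/4$ for $f_0$ gives the required bound.

For the other samples, the $\Psi$ term has slope $-w$, where $w=\frac p{1-p}\varphi(\lambda-|t|)$. Since $\frac p{1-p}\le1$, this slope has local Lipschitz constant at most $\ell(w)/8$. Also $w\le|\partial_tf(x;\xi)|$, because $\tau'\le0$. The required bound follows again.

Averaging the curvature bounds shows that $f$ is smooth with constant
$$\frac{L_0}4+\frac{p\,\ell(u)}2=\frac{L_0}4+\frac\Delta{128\,r(u)^2}\le\ell(u_*).$$

**Step 4: Assumption $\mathsf{BG}$-0.** If $t\le-R/2$, then by (13) every sample gradient equals $\nabla f_0(x)$, so the variance is zero. Otherwise $\|x-x^0\|\ge R/2$, and the variance is at most
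$$\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f_0(x)\|^2\le3pu^2=\frac{3\Delta\ell(u)}{64}\le\frac{B^2R^2}4\le B^2\|x-x^0\|^2.$$

**Step 5: reduction.** For $t\le0$, the monotonicity of $\varphi$ and $h_\omega\le1$ give
$$\partial_tf(x)=-4\varepsilon+p\,\mathbb E_\omega\varphi\big(t+\lambda h_\omega(y/\lambda)\big)-p\,\varphi(t+\lambda)\le-4\varepsilon.$$
For $t\ge0$, every rare sample has $\varphi=u$, so
$$\nabla_yf(x)=pu\,\nabla(\bar h+Q/K)(y/\lambda).$$
Since $pu\,c_0/K\ge4\varepsilon$, for every $t$ we obtain
$$\|\nabla(\bar h+Q/K)(y/\lambda)\|\ge c_0/K\quad\Longrightarrow\quad\|\nabla f(t,y)\|\ge4\varepsilon.\tag{14}$$

Consider a $q$-point algorithm for $f$ that draws at most $K^\nu/(4p)$ samples. We simulate it by a $q$-point algorithm for $\bar h$. The simulator tosses the coin of bias $p$ itself and consults its own oracle only for rare samples. It stops if more than $K^\nu$ rare samples occur, which has probability at most $1/4$ by Markov's inequality. Otherwise it returns $\widehat y/\lambda$, where $\widehat x=(\widehat t,\widehat y)$ is the simulated output.

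By Lemma 4(b) and (14), $\|\nabla f(\widehat x)\|\ge4\varepsilon$ with probability at least $1/2$. Hence $\mathbb E\|\nabla f(\widehat x)\|\ge2\varepsilon$ on some fixed instance. Finally, $K\ge c\,\Delta/(\varepsilon r(u))$ and $1/p=64\,u\,r(u)/\Delta$, so $K^\nu/(4p)\ge c\,\mathcal N_\nu(u)$. ∎
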